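# PARALLAX: Exact Recovery of Private Losses and Data from the Pseudo-Labels of Black-Box Weak Agnostic Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-agnostic federated learning (FL), clients choose their own training algorithms and exchange only labels on a public unlabeled pool. We ask how much of the private data can cross this interface. Consider a client that, on request, runs a stateless learner on pseudo-labeled examples, either alone or shuffled with its private examples. Suppose that the private inputs have bounded density relative to the pool. Suppose also that the learner beats random guessing whenever the accuracy of a classifier $g$ differs from chance by at least a sufficiently small inverse-polynomial amount. Our protocol, PARALLAX, then recovers from hard labels the exact number of private examples that $g$ misclassifies, with high probability. No convexity, margin, stability or expansion is assumed. The overhead is polynomial, although large. When runs use the whole private dataset, their number is worst-case optimal up to a constant factor. If the learner has the same property for linear threshold rules, with Boolean inputs and noiseless labels, the server recovers the entire dataset. In that setting, pseudo-labels match every centralized personalization method, and they provide no privacy against a server that chooses them.

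## 1 Introduction

Model-agnostic federated learning lets organizations train together without agreeing on an architecture or disclosing one. Parameters and gradients have no common meaning in this setting, so the participants communicate through predictions on a public unlabeled pool [1, 6, 19, 22]. Two questions about this interface are basic. Can the server learn as much from predictions as it would from the pooled data? Does sending only predictions protect the data?

The closest framework to ours is COSMOS, by Rachmut et al. [22]. It clusters clients by their pseudo-labels, trains a server model for each cluster, and comes with a contraction bound on personalization risk. That analysis leaves three matters open. First, it needs expansion, strong convexity, margin conditions and pseudo-labels with error at most $1/3$. Second, it needs density ratios bounded in both directions on each client's support. Third, its bound does not improve with the number of clients, so it gives no comparison with centralized training.

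There is a good reason to doubt that such a comparison is possible for black-box clients. A learning guarantee with accuracy $\alpha$ on $n$ examples permits the learner to disregard about $\alpha n$ of them. If a small private dataset is mixed into a large pseudo-labeled one, the guarantee appears to say nothing about the private part.

We show that the guarantee nevertheless determines what the server can extract. A learner that reacts to a change of distribution must react, on average, to single examples. The server can boost these reactions, using public data only, until the average effect of an example equals its contribution to the accuracy of a chosen classifier. The effects of a small batch then add up. We call the resulting protocol PARALLAX (**Pa**ired **R**uns with **A**daptive **L**abe**l**s for **A**ccuracy e**X**traction).

Throughout, learners are stateless and are not told which examples are private. The server chooses the pseudo-labels and may request runs without private data. Private inputs have bounded density relative to the pool. Our main contributions are:

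1. **Loss Recovery.** Any learner that weakly learns whenever $g$ has a sufficiently small advantage over chance, in either direction, reveals the exact empirical error of $g$ (Theorem 1). The private data are used in one round of parallel training runs.

2. **Data Recovery and Personalization.** For Boolean inputs and noiseless labels, this property for linear threshold rules reveals the whole dataset with polynomial overhead (Theorem 2). The server can then run any centralized method, including one with models far richer than the clients'. This gives pooled-sample personalization bounds with unknown clusters and no separation assumption (Theorem 3).

3. **Lower Bounds.** For full-batch clients, the number of private runs in Theorem 1 is worst-case optimal up to a constant. Neither the runs without private data nor the coverage of the pool can be dropped (Theorem 4).

These results describe what the interface permits. The protocol needs too many training runs to replace COSMOS in practice, and neither set of assumptions contains the other.

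## 2 Related Work

**Theory for Model-Agnostic FL.** Afonin and Karimireddy [2] asked whether *fit* and *predict* suffice for agents to train their own models on the combined data. They studied kernel regression without a public pool, whereas our answer requires a pool. Park et al. [21] obtain nearly minimax rates when all clients run gradient descent with one shared kernel. Dubey and Huo [10] obtain pooled parametric rates from quantized logits. Fenoglio et al. [13] show that logits recover parameter updates in a local approximation around a shared model. Each of these analyses uses the structure of the client's model. Ours uses only a weak guarantee on its predictions.

**Leakage from Predictions and Retraining.** FedCT [1] trains clients on the union of private and pseudo-labeled data and shares hard labels. It studies privacy against an honest-but-curious server, so our result about an active server does not contradict it. Empirical attacks exploit shared logits [23] and poisoning [24]. Chase et al. [5] prove that poisoning reveals population frequencies from a Bayes-optimal classifier. Balle et al. [3] reconstruct one unknown example when the others are known. Levi and Dagan [18] show that every accurate learner for a stochastic convex optimization problem admits passive reconstruction on a hard distribution chosen for that learner. Our server is more powerful than theirs, and our conclusion holds for every covered distribution. As in Dinur and Nissim [9], reconstruction ultimately uses counts. The difficulty here is to obtain accurate counts from the learner.

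**Hybrid Arguments and Boosting.** The closest technical precedents are Vadhan [25] and Kothari and Livni [17]. They insert a point into the input of a refutation algorithm, obtain a weak predictor by a hybrid argument, and boost it. We use this idea, with updates in the style of distribution-specific agnostic boosting [12, 15]. Our derivative identity is of the kind used in fingerprinting arguments [11]. The additional requirement in our setting is numerical. The private examples are hidden and inserted together, so their influences must have prescribed values and must add up.

**Clustered Personalization.** Sample bounds for assigning clients to a few shared models are known [8, 20]. The rates in Theorem 3 are of this standard form. What is new is attaining them through the pseudo-labels of black-box weak learners.

## 3 Model

There are $N$ clients and $M\ge2$ classes. Client $i$ holds a private dataset $D_i$ of $m$ independent examples in $\mathcal Z=\mathcal X\times[M]$. When we discuss population risk, these examples have a common distribution $\mathcal D_i$. The public pool $U$ consists of i.i.d. inputs from $\mathcal Q$, independent of the private data. All maps are assumed measurable.

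A classifier $f$ maps inputs to distributions on $[M]$. It is *hard* if these distributions are point masses. Its loss at $(x,y)$ is $1-f(x)_y$. We write $\mathrm{Err}_D(f)$ and $R_{\mathcal D}(f)$ for its empirical and population loss.

Client $i$ has a possibly randomized learner $A_i$ that maps $n$ labeled examples to a classifier. The learner is fixed before any data are drawn, and the server need not know it. Fix a batch size $1\le b\le\min\{m,n\}$. The server can make two kinds of request.

- In a **public run**, it supplies labels for $n$ pool points, and the client trains on them.
- In a **private run**, it supplies labels for $n-b$ pool points. The client adds a uniformly random batch of $b$ private examples and trains on the union.

The choice $b=m$ is training on the full union, as in FedCT [1]. In each run the client shuffles the training set, uses fresh randomness and retains no state. It then reports one hard label for each requested pool point, drawn independently from the trained classifier's prediction at that point.

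Let $\mu=\mathcal Q\times\mathrm{Unif}[M]$. The server samples from $\mu$ by attaching a random label to an unused pool point. Define
$$v_f(x,y)=f(x)_y-\frac1M,\qquad \mathrm{adv}_P(f)=\mathbb E_P\,v_f .$$
Thus $\mathrm{adv}_P(f)$ is the advantage of $f$ over random guessing, and $\mathrm{adv}_\mu(f)=0$.

**Definition 1 (Sensitive learner).** Let $\alpha\ge 1/n$ and $\gamma>0$. A learner $A$ is *$(n,\alpha,\gamma)$-sensitive* to $g$ if, for every distribution $P$ with $\frac12\le dP/d\mu\le\frac32$,
$$|\mathrm{adv}_P(g)|\ge\alpha\quad\Longrightarrow\quad \Pr_{T\sim P^n}\big[\mathrm{adv}_P(A(T))\ge\gamma\big]\ge\tfrac78 .$$

This is a weak agnostic learning guarantee. The output need not resemble $g$, and $\gamma$ may be much smaller than $\alpha$.

**Learning Objective:** The server chooses a number $K$, models $h_1,\dots,h_K$ from its class $\mathcal H_S$, and an assignment $\pi:[N]\to[K]$. Following [22], it aims to minimize the personalization risk
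$$R^\dagger=\frac1N\sum_{i=1}^N R_{\mathcal D_i}(h_{\pi(i)}).$$
We write $\mathrm{OPT}_K$ for the smallest value achievable with $K$ models.

## 4 Algorithmic Approach

Fix one client, with learner $A$ and dataset $D$, and a classifier $g$ chosen independently of $D$ and of the pool points used below. Write $v=v_g$. PARALLAX estimates the mean of $v$ on $D$ in two phases: a *calibration* phase that uses only public runs, and a *measurement* phase. Its parameters are
$$J=81n^2,\qquad \Lambda=4\alpha n,\qquad \eta=\frac1{\alpha J},\qquad k=\lceil\gamma^{-2}\rceil .$$

The server reduces each run to one bit. A *test* $E$ is a list of $k$ triples $(x_l,y_l,e_l)$ with weights $e_l\in[-1,1]$. After a run on a training set $T$ returns labels $\hat y_l$ at the points $x_l$, the server computes the *vote*
$$V(T,E)=\operatorname{sign}\sum_{l=1}^k e_l\Big(\mathbf 1\{\hat y_l=y_l\}-\frac1M\Big),$$
with $\operatorname{sign}0=1$. Every occurrence of $V$ denotes a fresh run, and unions of examples are multiset unions.

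### 4.1 The Calibration Phase

Calibration has stages $s=1,\dots,J$. Stage $s$ defines a randomized *score* $\hat\psi_s(z)$, which the server can evaluate at a labeled pool point $z$ with at most one public run. The aim is to make the average expected score close to $v$.

**Step 1: Weighting.** To *weigh* a point $z$ at stage $s$, evaluate all earlier scores at $z$ afresh, and compute
$$\hat u_1(z)=0,\qquad \hat u_{r+1}(z)=\operatorname{clip}_{[-1,1]}\Big(\hat u_r(z)+\eta\big(v(z)-\hat\psi_r(z)\big)\Big)\quad(r<s).\tag{1}$$
The weight $\hat u_s(z)$ tracks how far the earlier scores fall short of $v(z)$.

**Step 2: Choosing the Tilt.** Draw and weigh $\lceil\alpha^{-2}\rceil$ points from $\mu$. Let $\hat\rho_s$ be their average of $\hat u_s(z)v(z)$. If $\hat\rho_s<8\alpha$, the stage is *inactive*: set $\hat\psi_s\equiv0$ and move to the next stage. Otherwise set $\tau_s=2\alpha/\hat\rho_s\le\frac14$.

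**Step 3: Drawing a Probe.** A *probe of size $j$* is a pair $(T,E)$ generated as follows. Draw $t$ uniformly from $[-\tau_s,\tau_s]$. For each of the $j$ examples of $T$, draw and weigh two points $z,z'\sim\mu$. Keep $z$ with probability
$$\tfrac12+\tfrac t2\big(\hat u_s(z)-\hat u_s(z')\big),$$
and otherwise keep $z'$. To form $E$, draw $k$ further points from $\mu$ and attach their weights.

**Step 4: Defining the Score.** Draw a probe $(T_s,E_s)$ of size $n-1$ and a reference point $z^\circ\sim\mu$. Store the probe and the vote $V_s^\circ=V(\{z^\circ\}\cup T_s,E_s)$. Define
$$\hat\psi_s(z)=\Lambda\big(V(\{z\}\cup T_s,E_s)-V_s^\circ\big).$$

### 4.2 The Measurement Phase

The server performs $L$ independent repetitions of the first two steps below.

**Step 1: Probe Selection.** Choose a stage $s$ uniformly from $[J]$. If it is inactive, record $Y=0$ and end the repetition. Otherwise draw a fresh stage-$s$ probe $(T,E)$ of size $n-b$ and a reference batch $B^\circ\sim\mu^b$.

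**Step 2: Paired Runs.** Request a private run on $T$, to which the client adds its batch $B$. Also request a public run on $B^\circ\cup T$. Record
$$Y=\frac\Lambda b\big(V(B\cup T,E)-V(B^\circ\cup T,E)\big).$$

**Step 3: Estimation.** With $\bar Y$ the average of the $L$ records, output $\widehat{\mathrm{Err}}=1-\frac1M-\bar Y$.

No request depends on the answer to a private run. All private runs therefore fit in one round.

## 5 Recovery and Personalization Guarantees

The analysis has three parts. We first derive a statement about single examples from the distributional guarantee. We then show that calibration makes their influence close to $v$. Finally, we bound the interactions within a batch. All proofs are in Appendix B.

**Notation:** Write $\mu\phi=\mathbb E_\mu\phi$ and $\langle\phi,\phi'\rangle=\mathbb E_\mu[\phi\phi']$. Let $\mathcal F_s$ be the calibration history through the computation of $\hat\rho_s$. Define
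$$u_s(z)=\mathbb E[\hat u_s(z)\mid\mathcal F_s],\qquad \psi_s(z)=\mathbb E[\hat\psi_s(z)\mid\mathcal F_s],\qquad \bar\psi=\frac1J\sum_{s=1}^J\psi_s,$$
where evaluations at $z$ use fresh runs. The function $u_s$ depends only on the stages before $s$.

### 5.1 Learner and Data Conditions

**Condition 1 (Sensitivity).** The learner is $(n,\alpha,\gamma)$-sensitive to each classifier that the server evaluates.

Agnostic PAC learners satisfy this condition. Let $\mathcal G$ be closed under permutations of the labels, and suppose that $A$ has excess risk at most $\alpha/(2M)$ relative to $\mathcal G$ with probability $7/8$. The advantages of the $M$ cyclic relabelings of $g\in\mathcal G$ sum to zero. If $|\mathrm{adv}_P(g)|\ge\alpha$, one of them is therefore at least $\alpha/M$. Hence $A$ is sensitive to all of $\mathcal G$ with $\gamma=\alpha/(2M)$.

For finite $\mathcal G$, empirical risk minimization achieves this with $n=O(M^2\alpha^{-2}\log(2|\mathcal G|))$. An $\varepsilon_0$-differentially private learner achieves it with $O(M(\alpha\varepsilon_0)^{-1}\log(2|\mathcal G|))$ additional examples [16].

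**Condition 2 (One-sided coverage).** Each private input has density at most $W$ with respect to $\mathcal Q$.

The density need not be known. The conditional distribution of the labels is unrestricted.

### 5.2 Influence

The first lemma says that each stage makes progress in the direction of the current weights.

**Lemma 1.** *Under Condition 1, $\mathbb E\langle u_s,v-\psi_s\rangle\le13\alpha$ for every stage $s$.*

The update (1) converts these directional inequalities into an approximation of $v$.

**Lemma 2.** *Under Condition 1, $\mathbb E\|v-\bar\psi\|_{L^1(\mu)}\le15\alpha$.*

The last ingredient uses no learning guarantee. It says that a bounded symmetric function of many arguments is nearly additive in a few of them, once the others are averaged out.

**Lemma 3.** *Let $G:\mathcal Z^n\to[-1,1]$ be symmetric. Let $G^{(j)}(z_1,\dots,z_j)$ be its expectation when the remaining arguments are i.i.d. from $P$. If $z_1,\dots,z_b$ are independent, each with density at most $w$ with respect to $P$, then*
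$$\mathbb E\Big|G^{(b)}(z_1,\dots,z_b)-G^{(0)}-\sum_{j=1}^b\big(G^{(1)}(z_j)-G^{(0)}\big)\Big|\le\frac{3wb^2}{n}.$$

The scale of the tilt matters here. Because the server tilts only as far as needed to make the learner react, votes are multiplied by $\Lambda=4\alpha n$ instead of $n$. The error in Lemma 3 thus contributes $O(\alpha wb^2)$, which vanishes with $\alpha$.

### 5.3 Loss and Data Recovery

**Theorem 1 (Loss recovery).** *Let $\varepsilon,\delta\in(0,1)$. Suppose that Conditions 1 and 2 hold, with*
$$\alpha\le\frac{\varepsilon\delta}{204\,bMW},\qquad L\ge512\Big(\frac{\alpha n}{b\varepsilon}\Big)^2\ln\frac4\delta .$$
*Then $|\widehat{\mathrm{Err}}-\mathrm{Err}_D(g)|<\varepsilon$ with probability at least $1-\delta$ over the data and the protocol. For hard $g$ and $\varepsilon=1/(2m)$, rounding gives the exact number of mistakes.*

*The protocol uses at most $L$ private runs, $O(S)$ pool points and $O(n^2S)$ public runs, where $S=(n^2+L)(n+\alpha^{-2}+\gamma^{-2})$.*

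Exact errors of simple classifiers determine the data. Let $\mathcal X=\{0,1\}^d$. For a *key* $\kappa:\mathcal X\to\{0,\dots,r\}$, let $\mathcal G_\kappa$ consist of the hard classifiers
$$g_{j,q,a,a'}(x)=\begin{cases}a&\text{if }2\kappa(x)+x_j\ge q,\\ a'&\text{otherwise,}\end{cases}$$
where $j\in[d]$, $q\in\{0,\dots,2r+2\}$ and $a\ne a'$. There are at most $p=(2r+3)dM^2$ of them.

**Theorem 2 (Data recovery).** *Let $\mathcal X=\{0,1\}^d$. Assume Condition 2, and assume that the client's labels are a deterministic function of its inputs. Suppose that the server has a key $\kappa$, possibly random but independent of the data, that separates the distinct private inputs with probability at least $1-\delta/2$. Suppose that the learner is $(n,\alpha,\gamma)$-sensitive to every member of $\mathcal G_\kappa$, with*
$$\alpha\le\frac{\delta}{816\,p\,bmMW}.$$
*Then $p$ executions of PARALLAX recover the multiset $D$ with probability at least $1-\delta$.*

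*Such a key always exists with $r=d\lceil m^2/\delta\rceil$ and with $\mathcal G_\kappa$ consisting of linear threshold rules.*

Consequently, an agnostic learner for linear threshold rules with polynomial sample complexity reveals its private data after $\mathrm{poly}(m,d,M,W,1/\delta)$ runs.

Agnostic learning of threshold rules may be computationally hard, but Theorem 2 also covers efficient learners. Consider tabular data with integer features coded in unary, so that each bit is a threshold split. If one feature ties between two examples with probability at most $\delta/m^2$, it can serve as the key. Every member of $\mathcal G_\kappa$ is then a decision tree of depth two: split on $x_j$, then on $\kappa$. Exhaustive search over these trees takes polynomial time. The theorem applies to any learner with the same agnostic guarantee.

### 5.4 Personalization Risk

Let $\mathcal H_S$ be a finite class of hard classifiers, and put
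$$c_K=K\ln(2|\mathcal H_S|)+N\ln K+\ln(4/\delta).$$
Clients may have different learners, input distributions and labeling rules.

**Theorem 3 (Personalization).** *Suppose that one of the following holds.*

*(a) Every client satisfies Condition 2 and is $(n,\alpha,\gamma)$-sensitive to all of $\mathcal H_S$, with $\alpha\le\delta/(816\,N|\mathcal H_S|\,bmMW)$.*

*(b) Every client satisfies the hypotheses of Theorem 2, with $\delta/(2N)$ in place of $\delta$.*

*Then the server can output models and an assignment such that, with probability at least $1-\delta$,*
$$R^\dagger\le\min_{K\in[N]}\left\{\mathrm{OPT}_K+\sqrt{\frac{2c_K}{Nm}}\right\}.$$
*If $\mathrm{OPT}_K=0$ for some unknown $K$, it can instead guarantee $R^\dagger\le c_K/(Nm)$ with the same probability. In case (b), it can also match the expected personalization risk of any centralized algorithm up to an additive $\delta/2$.*

The complexity of the server class is divided by the pooled sample size $Nm$. No client needs enough data to learn alone. Case (a) allows noisy labels but takes $|\mathcal H_S|$ executions per client. In case (b), communication does not depend on $\mathcal H_S$, and the clients need not be able to represent the server's models. We do not bound the cost of the server's final optimization.

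Collaboration is also possible when each client uses its private data only once.

**Corollary 1 (One private run per client).** *Suppose that all clients satisfy Conditions 1 and 2. Run PARALLAX independently for each of them with $L=1$. Then*
$$\mathbb E\Big|\frac1N\sum_{i=1}^N\widehat{\mathrm{Err}}_i-\frac1N\sum_{i=1}^NR_{\mathcal D_i}(g)\Big|\le51\alpha bMW+\frac{8\alpha n}{b\sqrt N}+\frac1{2\sqrt{Nm}} .$$
*If $A_i$ is $\varepsilon_0$-differentially private, so is the entire transcript of client $i$.*

Thus the same private learner keeps its guarantee after one private run and, under Theorem 2, loses its whole dataset after polynomially many.

## 6 Lower Bounds

Take binary labels $\pm1$, any hard classifier $g$, and $\alpha\ge2/\sqrt n$. All learners in the next theorem are $(n,\alpha,\alpha)$-sensitive to $g$ and $-g$.

**Theorem 4.**

*(i) **Private runs.** Let $b=m$, $\frac1{2m}\le\varepsilon\le\frac12$ and $\delta<\frac14$. There is a learner with the following property. Suppose that a protocol makes at most $L$ private runs and estimates $\mathrm{Err}_D(g)$ with error less than $\varepsilon$, with probability at least $1-\delta$, whenever Condition 2 holds with $W=1$. Then*
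$$L\ge\frac1{128}\Big(\frac{\alpha n}{m\varepsilon}\Big)^2\ln\frac1{4\delta}.$$
*This holds even for adaptive protocols that know the learner and have unlimited public runs.*

*(ii) **Public runs.** Let $b\le\alpha n/2$ and $\mathcal H_S=\{g,-g\}$. There are two federations with $W=1$ and $\mathrm{OPT}_1=0$ such that every protocol without public runs has expected personalization risk at least $1/2$ on one of them. This holds for any number of clients and rounds.*

*(iii) **Coverage.** Suppose that a set $X_0$ has $\mathcal Q(X_0)=1/W\le\alpha/3$. There is a learner whose answers are independent of the private data whenever the private inputs are drawn from $\mathcal Q(\cdot\mid X_0)$.*

For $b=m$ and $\delta\le1/8$, part (i) matches Theorem 1 up to a constant factor. Part (ii) shows that a server facing unknown learners must see how they behave without private data. Part (iii) shows that a restriction of the form $\alpha W=O(1)$ is necessary.

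## 7 Conclusion

Under one-sided coverage, a weak agnostic guarantee at a sufficiently small advantage is enough for an active server to read exact private losses from hard pseudo-labels. Under the hypotheses of Theorem 2, those losses determine the dataset. The interface then has no statistical cost, and the choice of learner offers no protection against reconstruction.

The model also shows where protection can come from. A client can limit its private runs, keep state across runs, or treat private examples separately. Our results do not cover the last two options, which include sequential fine-tuning as in COSMOS.

The main quantitative limitation is calibration. Our bound is of order $n^5$ public runs when $\alpha$ and $\gamma$ are of order $n^{-1/2}$ and $L\le n^2$. Reducing this cost and finding the optimal dependence of $\alpha$ on the batch size remain open.

## A Notation Table

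| Notation | Description |
|---|---|
| $N,M,K$ | Numbers of clients, classes and server models |
| $m,b,n$ | Sizes of a private dataset, a private batch and a training set |
| $\mathcal Q,\mu$ | Pool distribution, without and with uniform labels |
| $W$ | Bound on the density of private inputs relative to $\mathcal Q$ |
| $\alpha,\gamma$ | Input and output advantages in Definition 1 |
| $v=v_g$ | Centered accuracy of the target classifier on one example |
| $J,L$ | Numbers of calibration stages and measurement repetitions |
| $V(T,E),\Lambda$ | Vote of one run, and its multiplier |
| $\hat u_s,u_s$ | Random weight and its conditional mean |
| $\hat\psi_s,\psi_s$ | Random score and its conditional mean |
| $\hat\rho_s,\tau_s$ | Estimate of $\langle u_s,v\rangle$, and the largest tilt |

## B Omitted Proofs

### B.1 Proof of Lemma 1

Condition on $\mathcal F_s$ and drop the index $s$. Suppose first that the stage is active.

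*Law of a probe.* Different weighings use independent runs. Given $t$, the examples of $T$ are therefore i.i.d., and $E$ is independent of $(t,T)$. A point can be kept as either of the two candidates, so the law $P_t$ of a kept point satisfies
$$\frac{dP_t}{d\mu}(z)=2\,\mathbb E_{z'\sim\mu}\Big[\tfrac12+\tfrac t2\big(u(z)-u(z')\big)\Big]=1+t\big(u(z)-\mu u\big)\in\big[\tfrac12,\tfrac32\big].\tag{2}$$
Since $\mu v_f=0$, every classifier $f$ satisfies
$$\mathrm{adv}_{P_t}(f)=t\langle u,v_f\rangle.\tag{3}$$

*Total influence.* Let $G(z_1,\dots,z_n)$ be the expected vote on this training set with a fresh test. It takes values in $[-1,1]$, does not depend on $t$, and is symmetric because the client shuffles. Let $G_t^{(j)}$ denote its partial expectations under $P_t$, as in Lemma 3. By Step 4,
$$\psi(z)=\Lambda\,\mathbb E_t\big[G_t^{(1)}(z)-\mu G_t^{(1)}\big].\tag{4}$$
The function $\Phi(t)=G_t^{(0)}$ is a polynomial in $t$. Differentiating the product density and using symmetry gives
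$$\Phi'(t)=n\langle u-\mu u,G_t^{(1)}\rangle=n\langle u,G_t^{(1)}-\mu G_t^{(1)}\rangle .$$
Averaging over $t\in[-\tau,\tau]$ yields
$$\langle u,\psi\rangle=\frac{\Lambda}{2\tau n}\big(\Phi(\tau)-\Phi(-\tau)\big)=\hat\rho\,\big(\Phi(\tau)-\Phi(-\tau)\big).\tag{5}$$

*The endpoints.* Put $\rho=\langle u,v\rangle$, and suppose that $\rho\ge\hat\rho/2$. For $t=\pm\tau$, equation (3) gives $|\mathrm{adv}_{P_t}(g)|=\tau\rho\ge\alpha$. By sensitivity, with probability at least $7/8$ the classifier $f$ trained on $P_t^n$ satisfies
$$\operatorname{sign}(t)\,\langle u,v_f\rangle\ge\gamma/\tau\ge4\gamma .$$
Given $f$, the $k$ summands of the vote are i.i.d. in $[-1,1]$ with mean $\langle u,v_f\rangle$. For such an $f$, Chebyshev's inequality bounds the probability that the vote differs from $\operatorname{sign}(t)$ by $1/(16k\gamma^2)\le1/16$.

The vote thus equals $\operatorname{sign}(t)$ with probability at least $3/4$. Hence $\Phi(\tau)\ge\frac12$ and $\Phi(-\tau)\le-\frac12$, and (5) gives $\langle u,\psi\rangle\ge\hat\rho$.

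*Conclusion.* Now allow the stage to be active or inactive, and let $e=|\hat\rho-\rho|$. There are three cases.

- If the stage is inactive, then $\langle u,v-\psi\rangle=\rho\le8\alpha+e$.
- If it is active and $\rho\ge\hat\rho/2$, then $\langle u,v-\psi\rangle\le\rho-\hat\rho\le e$.
- If it is active and $\rho<\hat\rho/2$, then $\hat\rho<2e$. By (5) and $|\Phi|\le1$, we have $\langle u,v-\psi\rangle\le\rho+2\hat\rho\le5e$.

Given the earlier stages, $\hat\rho$ averages at least $\alpha^{-2}$ independent variables in $[-1,1]$ with mean $\rho$. So $\mathbb Ee\le\alpha$, and $\mathbb E\langle u,v-\psi\rangle\le8\alpha+5\alpha$. ∎

### B.2 Proof of Lemma 2

For the analysis only, draw $z\sim\mu$ independently of the calibration. Run recursion (1) at $z$ once through all $J$ stages, with fresh runs. Denote the resulting values by $\hat u_s$ and $\hat\psi_s$, and put $\xi_s=v(z)-\hat\psi_s$. Since $\alpha n\ge1$,
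$$|\xi_s|\le1+2\Lambda\le9\alpha n=\alpha\sqrt J .$$

We apply the projected gradient argument of [26]. For $\omega\in\{-1,1\}$, clipping does not increase the distance to $\omega$, so
$$(\hat u_{s+1}-\omega)^2\le(\hat u_s-\omega)^2-2\eta\,\xi_s(\omega-\hat u_s)+\eta^2\alpha^2J .$$
Summing over $s$ and using $\hat u_1=0$ gives
$$\sum_s\xi_s(\omega-\hat u_s)\le\frac1{2\eta}+\frac{\eta\alpha^2J^2}2=\alpha J .$$
This holds for both values of $\omega$. Therefore
$$\Big|\sum_s\xi_s\Big|\le\sum_s\hat u_s\xi_s+\alpha J.\tag{6}$$

Let $\mathcal F'_s$ consist of $\mathcal F_s$, the point $z$ and the values $\hat\psi_1,\dots,\hat\psi_{s-1}$. The stage-$s$ probe and its runs use fresh randomness, so $\mathbb E[\hat\psi_s\mid\mathcal F'_s]=\psi_s(z)$. Moreover, $\hat u_s$ is $\mathcal F'_s$-measurable and $\mathbb E[\hat u_s\mid\mathcal F_s,z]=u_s(z)$. By Lemma 1,
$$\mathbb E[\hat u_s\xi_s]=\mathbb E\big[\hat u_s\,(v(z)-\psi_s(z))\big]=\mathbb E\langle u_s,v-\psi_s\rangle\le13\alpha .$$
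Equation (6) now gives $\mathbb E|\sum_s\xi_s|\le14\alpha J$.

The variables $\hat\psi_s-\psi_s(z)$ are martingale differences with variance at most $(2\Lambda)^2\le\alpha^2J$. Their sum therefore has expected absolute value at most $\alpha J$. Finally,
$$J\big(v(z)-\bar\psi(z)\big)=\sum_s\xi_s+\sum_s\big(\hat\psi_s-\psi_s(z)\big),$$
so $\mathbb E|v(z)-\bar\psi(z)|\le15\alpha$. ∎

### B.3 Proof of Lemma 3

Define $\phi_r(z_1,\dots,z_r)=\sum_{I\subseteq[r]}(-1)^{r-|I|}G^{(|I|)}(z_I)$. The Hoeffding decomposition [14] states that
$$G^{(j)}(z_1,\dots,z_j)=\sum_{I\subseteq[j]}\phi_{|I|}(z_I)\qquad(j\le n),$$
and that the functions $\phi_{|I|}(z_I)$, $I\subseteq[n]$, are orthogonal in $L^2(P^n)$. Since $|G|\le1$, it follows that $\binom nr\|\phi_r\|_{L^2(P^r)}^2\le1$.

Any $r$ of the given points have joint density at most $w^r$ with respect to $P^r$. By Cauchy–Schwarz,
$$\mathbb E|\phi_r(z_I)|\le w^{r/2}\binom nr^{-1/2}.$$
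The expression in the lemma is the sum of $\phi_{|I|}(z_I)$ over $I\subseteq[b]$ with $|I|\ge2$. Put $\zeta=wb^2/n$. Using $\binom br\le b^r/r!$ and $\binom br/\binom nr\le(b/n)^r$, its expected absolute value is at most
$$\sum_{r=2}^b\binom br w^{r/2}\binom nr^{-1/2}\le\sum_{r=2}^b\frac{\zeta^{r/2}}{\sqrt{r!}} .$$
If $\zeta\le1$, the first term is $\zeta/\sqrt2$ and consecutive ratios are at most $1/\sqrt3$. The sum is then at most $2\zeta$.

If $\zeta>1$, bound the original expression directly by
$$2+\sum_{j=1}^b\mathbb E|\phi_1(z_j)|\le2+\sqrt\zeta\le3\zeta.\qquad∎$$

### B.4 Proofs of the Recovery and Risk Bounds

**Proof of Theorem 1.** For an active stage $s$ and a batch $B$, define
$$\Psi_s(B)=\Lambda\,\mathbb E_t\big[G_t^{(b)}(B)-\mathbb E_{B^\circ\sim\mu^b}G_t^{(b)}(B^\circ)\big],$$
using the functions $G_t^{(j)}$ of that stage. For an inactive stage, put $\Psi_s=0$. Given the calibration and $D$, the records $Y$ are i.i.d. and satisfy $|Y|\le8\alpha n/b$. Their mean is
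$$\theta=\frac1{bJ}\sum_s\mathbb E_B\Psi_s(B).$$

Fix the indices of the batch $B$. Its examples are independent of one another and of the calibration. Each has density at most $MW$ with respect to $\mu$, and hence at most $2MW$ with respect to $P_t$, by (2). Each reference example has density at most $2$ with respect to $P_t$.

Apply Lemma 3 to $B$ and to $B^\circ$, and subtract. By (4), the additive parts combine to $\sum_{z\in B}\psi_s(z)$. Since $MW\ge2$,
$$\mathbb E\Big|\Psi_s(B)-\sum_{z\in B}\psi_s(z)\Big|\le\Lambda\,\frac{3b^2(2MW+2)}n\le36\alpha b^2MW .$$
For each private example $z$, Lemma 2 and the density bound give $\mathbb E|\bar\psi(z)-v(z)|\le15\alpha MW$.

Now average over stages and batch indices. With $\bar v=\frac1m\sum_{z\in D}v(z)$, we obtain
$$\mathbb E|\theta-\bar v|\le36\alpha bMW+15\alpha MW\le51\alpha bMW.\tag{7}$$
Markov's inequality gives
$$\Pr\big[|\theta-\bar v|\ge\varepsilon/2\big]\le102\alpha bMW/\varepsilon\le\delta/2 .$$
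Hoeffding's inequality gives
$$\Pr\big[|\bar Y-\theta|\ge\varepsilon/2\big]\le2\exp\Big(-\frac{Lb^2\varepsilon^2}{512\,\alpha^2n^2}\Big)\le\delta/2 .$$
The accuracy claim follows because $\mathrm{Err}_D(g)=1-\frac1M-\bar v$. For hard $g$, the number $m\,\mathrm{Err}_D(g)$ is an integer, so an error below $1/2$ in this number is removed by rounding.

Each stage or repetition uses $O(n+\alpha^{-2}+\gamma^{-2})$ pool points and weighings. A weighing takes fewer than $J$ public runs and no further pool points. This gives the resource bounds. ∎

**Proof of Theorem 2.** Condition on the key. Apply Theorem 1 to each member of $\mathcal G_\kappa$, with accuracy $1/(2m)$ and failure probability $\delta/(2p)$. With probability at least $1-\delta$ overall, all counts are exact and the key separates the distinct private inputs.

We decode by hashing and bit tests, a standard device in sparse recovery [7]. Let $C(j,q,a,a')$ count the private examples that $g_{j,q,a,a'}$ classifies correctly. Let $D_{j,q}$ be the multiset of private examples with $2\kappa(x)+x_j=q$. Then
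$$C(j,q,a,a')-C(j,q+1,a,a')=\#\{(x,y)\in D_{j,q}:y=a\}-\#\{(x,y)\in D_{j,q}:y=a'\}.$$

All members of $D_{j,q}$ have key $\lfloor q/2\rfloor$, so they are copies of one labeled example. If $D_{j,q}$ is empty, every difference is zero. Otherwise the largest difference is the number of copies, and it is attained exactly when $a$ is their label. The $j$th bit of their input is $q\bmod2$. Ranging over $j\in[d]$ and $0\le q\le 2r+1$ recovers $D$.

For the last statement, draw $\beta$ uniformly from $\{1,\dots,\lceil m^2/\delta\rceil\}^d$ and set $\kappa(x)=\sum_j\beta_jx_j$. Two distinct inputs differ in some coordinate. Given the other coordinates of $\beta$, at most one value of that coordinate makes their keys equal. They therefore collide with probability at most $\delta/m^2$, and a union bound over pairs gives $\delta/2$. Each function $2\kappa(x)+x_j$ is linear. ∎

**Proof of Theorem 3.** In case (a), apply Theorem 1 to every client and every $h\in\mathcal H_S$, with accuracy $1/(2m)$ and failure probability $\delta/(2N|\mathcal H_S|)$. In case (b), apply Theorem 2 to every client. Either way, with probability at least $1-\delta/2$, the server knows every $\mathrm{Err}_{D_i}(h)$.

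In case (b), it knows the datasets on this event and can run any centralized algorithm on them. Since risks lie in $[0,1]$, this proves the last claim.

Let $\hat R=\frac1N\sum_i\mathrm{Err}_{D_i}(h_{\pi(i)})$. This is an average of $Nm$ independent variables in $[0,1]$, and its mean is $R^\dagger$. There are at most $|\mathcal H_S|^KK^N$ solutions with $K$ models. By Hoeffding's inequality,
$$|\hat R-R^\dagger|\le\sqrt{c_K/(2Nm)}$$
holds for all $K$ and all solutions, except with probability
$$\sum_K2|\mathcal H_S|^KK^Ne^{-c_K}\le\delta/2 .$$
The server minimizes $\hat R+\sqrt{c_K/(2Nm)}$. Applying the deviation bound to its choice and to an optimal $K$-model solution proves the first inequality.

If $\mathrm{OPT}_K=0$, the server instead chooses a solution with $\hat R=0$ and the fewest models, say $\hat K\le K$. A fixed solution has $\hat R=0$ with probability at most $e^{-NmR^\dagger}$. The same union bound gives $R^\dagger\le c_{\hat K}/(Nm)\le c_K/(Nm)$. ∎

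**Proof of Corollary 1.** Inequality (7) did not use the bounds on $\alpha$ and $L$ in Theorem 1, and it gives the first term. Given the calibrations and datasets, the $N$ records are independent and bounded by $8\alpha n/b$. Their variance gives the second term. The average empirical error has variance at most $1/(4Nm)$, which gives the third.

At most one run depends on $D_i$, and no request depends on its answer. For fixed batch indices and shuffle, changing one private example changes at most one entry of that run's training set. The privacy claim follows by averaging over these choices and by post-processing. ∎

### B.5 Proof of Theorem 4

For a training set $T$, let $\Sigma(T)=\sum_{(x,y)\in T}y\,g(x)$. Under $P^n$, this sum has mean $2n\,\mathrm{adv}_P(g)$ and variance at most $n\le\alpha^2n^2/4$.

Each learner below outputs $g$ if a specified statistic is positive, and $-g$ otherwise. It is $(n,\alpha,\alpha)$-sensitive if the statistic has the sign of $\mathrm{adv}_P(g)$ with probability at least $7/8$, for every $P$ in Definition 1 with $|\mathrm{adv}_P(g)|\ge\alpha$.

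**(i)** Use $\Sigma(T)$ plus centered Gaussian noise with standard deviation $\alpha n/2$. The mean has magnitude at least $2\alpha n$, and the variance is at most $\alpha^2n^2/2$. Chebyshev's inequality bounds the probability of a wrong sign by $1/8$.

Put $\Delta=\lceil2\varepsilon m\rceil$, so that $\Delta\le m$ and $\Delta\le4\varepsilon m$. Consider two instances with inputs drawn from $\mathcal Q$. In the first, every private label agrees with $g$. In the second, exactly the first $\Delta$ labels disagree. The empirical errors differ by at least $2\varepsilon$, so the protocol yields a test between the instances with both error probabilities at most $\delta$.

Given the preceding transcript, a public run has the same law in both instances. A private run is a function of a Gaussian variable whose mean differs by $2\Delta$. By data processing and the chain rule, the two transcripts have divergence
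$$\mathrm{KL}\le L\,\frac{(2\Delta)^2}{2(\alpha n/2)^2}\le128L\Big(\frac{\varepsilon m}{\alpha n}\Big)^2 .$$
The Bretagnolle–Huber inequality [4] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\ln\frac1{4\delta}$, which proves (i).

**(ii)** For $\sigma\in\{-1,1\}$, let every client have inputs from $\mathcal Q$, labels $\sigma g(x)$, and the statistic $\Sigma(T)-\sigma b$. Whenever $|\mathrm{adv}_P(g)|\ge\alpha$, this statistic has a mean of the correct sign and of magnitude at least $3\alpha n/2$. Chebyshev's inequality gives failure probability at most $1/9$.

In a private run, the batch contributes $\sigma b$ and cancels the offset. The transcript of a protocol without public runs therefore has the same law for both values of $\sigma$. The risks of any classifier in the two federations sum to one. One of the two expected personalization risks is thus at least $1/2$.

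**(iii)** Use the sum of $y\,g(x)$ over the training examples with $x\notin X_0$. Each distribution in Definition 1 assigns mass at most $\alpha/2$ to $X_0$. Omitting these examples changes the mean of $\Sigma(T)$ by at most $\alpha n/2$, and the variance remains at most $n$. Sensitivity follows as in (ii). Private examples with inputs in $X_0$ never affect the statistic. ∎
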